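# Finite-Sample Validity of Bayesian Bridge Inference for an Independent Gaussian Predictor

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian bridge regression is valued for its credible intervals, but frequentist support for such intervals in high dimensions has been asymptotic. We prove a finite-sample guarantee. Suppose that the predictor of interest is Gaussian and independent of the other predictors and the errors, and that the error variance has a flat prior, independent of the coefficients. Then the equal-tailed interval for a zero coefficient contains zero with at least the nominal probability. The interval for a nonzero coefficient overshoots it with at most the nominal one-sided probability. If that one coefficient is given a flat prior, coverage is at least nominal at every value.

These statements hold whenever the posterior is proper, for any number of predictors, any penalty and any error distribution, and without sparsity. They extend to every scale mixture of uniform priors, with an arbitrary prior on the rest of the regression function. With normal errors, and under prior mass and complexity conditions, the flat-prior interval also has oracle length asymptotically. Among positive continuous variance priors of polynomial growth, the general guarantee holds exactly for the nondecreasing ones. The proof rests on an inequality for ratios of supersolutions of the Ornstein–Uhlenbeck equation.

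**Keywords:** Bridge Regression; Credible Interval; Frequentist Coverage; Scale Mixture of Uniform; Superharmonic Function; Variable Selection

## 1 Introduction

Consider the working model

$$y=X\beta+\epsilon,\qquad \epsilon\sim N_n(0,\sigma^2I_n),$$

where $X$ has columns $x_1,\dots,x_p$ and $p$ may exceed $n$. The bridge estimator (Frank and Friedman, 1993) minimizes

$$|y-X\beta|^2+\lambda S(\beta),\qquad S(\beta)=\sum_j|\beta_j|^\alpha .$$

For $0<\alpha<1$ it has oracle properties (Huang et al., 2008), but its distribution is irregular near zero coefficients (Knight and Fu, 2000), which makes standard errors hard to obtain.

Polson et al. (2014) and Mallick and Yi (2018) turned the penalty into a prior. The latter authors used

$$\pi(\beta\mid\sigma^2)\propto\sigma^{-p}\exp\{-\lambda S(\beta/\sigma)\},\qquad \pi(\sigma^2)\propto1/\sigma^2, \tag{1}$$

and sampled the posterior through a scale mixture of uniform (SMU) representation. Their main argument for the method is that the posterior measures uncertainty validly, even for coefficients estimated as zero. They select a variable when its 95% credible interval excludes zero. Their theory, however, concerns consistency when $p=o(n)$. It does not say how often an interval misses its target or how often an irrelevant variable is selected.

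For related priors, such questions have asymptotic answers.

- Castillo et al. (2015) and Song and Liang (2023) proved Bernstein–von Mises theorems, which give coverage under sparsity, design and signal strength conditions.
- Yang (2019) built a debiasing prior for one coordinate of a sparse vector.
- Van der Pas et al. (2017) studied horseshoe intervals in the sequence model.
- Sáenz and Sur (2026) described posterior marginals when $p$ is proportional to $n$.

The closest finite-sample result we know is that of Casella and Berger (1987). For one positive observation from a symmetric location family with monotone likelihood ratio, every symmetric unimodal prior gives the negative half-line a posterior probability at least as large as the one-sided p-value. That setting has no nuisance parameter.

We show that the resulting error control survives nuisance parameters of any dimension, under any prior, however badly that prior fits the truth. Two conditions make this possible. The predictor under study is Gaussian and independent of everything else, and $\sigma^2$ has a flat prior that is separate from the prior on the coefficients. The posterior may be multimodal, and no normal approximation is used.

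The condition on the predictor is of the model-X type (Candès et al., 2018). It restricts the design more than the Bernstein–von Mises theorems above do, although Section 6 allows correlated predictors with a known conditional mean. Under this condition any statistic can be calibrated by resampling the predictor and refitting. Our result is that the posterior tail probability needs no calibration. To our knowledge, this is the first finite-sample coverage theorem for ordinary credible intervals that allows an arbitrary high-dimensional nuisance prior.

Section 2 gives the model and Section 3 its Gibbs sampler. Section 4 states the coverage theorem. Section 5 treats interval length and the variance prior, and shows that (1) with a fixed $\lambda$ can select nearly every variable from pure noise. Extensions and discussion follow in Sections 6 and 7. Proofs are in the appendices.

## 2 The Model

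### 2.1 SMU Distributions

An even density is nonincreasing on $(0,\infty)$ exactly when it is a mixture of uniform densities on intervals $(-r,r)$ (Khintchine, 1938). Accordingly, we call a measure on $\mathbb R$ **SMU** if it has the form

$$c\,\delta_0+\pi(\theta)\,d\theta,$$

where $c\ge0$ and $\pi$ is even and nonincreasing on $(0,\infty)$. Infinite total mass is allowed.

The class contains the bridge priors for all $\alpha>0$, the horseshoe, spike-and-slab priors with symmetric unimodal slabs, and the flat prior.

### 2.2 Hierarchical Representation

We keep the gamma mixing distribution of Mallick and Yi (2018, Proposition 1) and change only the treatment of $\sigma^2$:

$$\begin{aligned}
y\mid\beta,\sigma^2&\sim N_n(X\beta,\sigma^2I_n),\\
\beta_j\mid u_j&\sim \text{Uniform}(-u_j^{1/\alpha},u_j^{1/\alpha}),\\
u_j\mid\lambda&\sim\text{Gamma}(1/\alpha+1,\lambda),\\
\pi(\sigma^2)&\propto1 .
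\end{aligned}\tag{2}$$

The pairs $(\beta_j,u_j)$ are independent given $(\lambda,\alpha)$, which may be fixed or have any proper prior.

For $n\ge3$, integrating out $\sigma^2$ leaves a marginal likelihood proportional to $\int|y-X\beta|^{2-n}\,\Pi(d\beta)$. This is locally integrable in $y$. Hence the posterior is almost surely proper whenever $y$ has a density given $X$. If one coefficient has a flat prior, projecting off its column gives the same conclusion for $n\ge4$.

## 3 MCMC Sampling

For fixed $\alpha$ and $\lambda\sim\text{Gamma}(a_0,b_0)$, a Gibbs sampler for (2) repeats three steps.

1. Draw $\lambda\sim\text{Gamma}(a_0+p/\alpha,\ b_0+S(\beta))$. Then set $u_j=|\beta_j|^\alpha+E_j$, with independent $E_j\sim\text{Exp}(\lambda)$.
2. Draw $\beta$ from the density proportional to $\exp\{-|y-X\beta|^2/(2\sigma^2)\}$ on the box $\{|\beta_j|^\alpha<u_j \text{ for all } j\}$.
3. Draw $\sigma^2\sim\text{Inverse Gamma}(n/2-1,\ |y-X\beta|^2/2)$.

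This is the scheme of Mallick and Yi (2018) adapted to (2). The variance update no longer needs truncation.

## 4 Coverage Under the Bayesian Bridge Model

Single out one column $x$, with coefficient $\theta$, and let $W$ denote the other predictors. Write the working model as

$$y\mid\theta,\mu,\sigma^2\sim N_n(\theta x+\mu,\sigma^2I_n).$$

In (2), $\mu$ is the contribution of $W$ to $X\beta$. Let $D$ denote the data. For $0<\gamma<1$, the equal-tailed interval is $I_\gamma=[L_\gamma,U_\gamma]$, where

$$L_\gamma=\inf\{t:\Pi(\theta\le t\mid D)>\gamma/2\},\qquad U_\gamma=\sup\{t:\Pi(\theta\ge t\mid D)>\gamma/2\}.$$

Probabilities $\mathbb P$ refer to the true distribution of the data, including $x$. We make three assumptions.

**(A1)** For some $\theta_0\in\mathbb R$ and $\tau>0$, the conditional law of $x$ given $W$ and $y_0=y-\theta_0x$ is $N_n(0,\tau^2I_n)$.

**(A2)** The prior has the form $\Lambda(d\omega)\,\Pi_\omega(d\theta)\,g(\sigma^2)\,d\sigma^2$, with $\mu=\mu(\omega)$. Here $\Lambda$ is $\sigma$-finite and every $\Pi_\omega$ is SMU. The prior may depend on the data through $W$ only.

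**(A3)** The function $g$ is nondecreasing, $n\ge3$, and the posterior is almost surely proper.

Assumption (A1) leaves the law of $(W,y_0)$ unrestricted. The true regression on $W$ may be dense or nonlinear, and the errors may be heavy-tailed, dependent or heteroscedastic in $W$. The value of $\tau$ need not be known.

Model (2) satisfies (A2) with $g\equiv1$, taking $\omega$ to consist of $(\lambda,\alpha)$ and the other coefficients.

We first state the analytic tool. Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^n$, and let $\mathcal L=\Delta-x\cdot\nabla$ be the Ornstein–Uhlenbeck operator.

**Theorem 1.** *Let $M_1,M_2$ be positive $C^2$ functions on $\mathbb R^n$, bounded together with their first two derivatives, such that $\mathcal LM_i\le M_i$. For $0<b<a$, put*

$$P=\mathcal N(M_1>aM_2),\qquad Q=\mathcal N(M_1<bM_2).$$

*Then*

$$a\,PQ\le b\,(1-P)(1-Q).$$

**Proof:** See Appendix A.

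In words, the quantiles of $\log(M_1/M_2)$ are no farther apart than those of a standard logistic variable, in any dimension. The logistic law is the law of the log odds of an exact p-value, which leads to the main result.

**Theorem 2.** *Assume (A1)–(A3), and let $0<\gamma<1$.*

*(i) If $\theta_0\ge0$, then*

$$\mathbb P\{\Pi(\theta\le\theta_0\mid D)\le\gamma/2\}\le\gamma/2,$$

*and hence $\mathbb P(L_\gamma>\theta_0)\le\gamma/2$. If $\theta_0\le0$, the same bound holds for $\Pi(\theta\ge\theta_0\mid D)$, and hence $\mathbb P(U_\gamma<\theta_0)\le\gamma/2$.*

*(ii) If $\theta_0=0$, then $\mathbb P(0\in I_\gamma)\ge1-\gamma$.*

*(iii) If every $\Pi_\omega$ is flat, then $\mathbb P(\theta_0\in I_\gamma)\ge1-\gamma$ for every $\theta_0\in\mathbb R$.*

**Proof:** See Appendix B.

The two conditions on the prior play separate roles. Monotonicity of $g$ makes the integrated likelihood superharmonic in the response. Each uniform component of the SMU prior then turns the unnormalized posterior mass above $\theta_0$ into a function of $x$ satisfying $\mathcal LM\le M$.

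**Corollary 1.** *Let $X$ have independent $N(0,1)$ entries, let $n\ge3$, and suppose that the posterior under (2) is almost surely proper. Call $j$ null if $x_j$ is independent of $(y,X_{-j})$. For every null $j$,*

$$P_j=2\min\{\Pi(\beta_j\le0\mid D),\ \Pi(\beta_j\ge0\mid D)\}$$

*satisfies $\mathbb P(P_j\le\gamma)\le\gamma$ for all $\gamma\in(0,1)$.*

**Proof:** Apply both halves of Theorem 2(i) with $x=x_j$ and $\theta_0=0$. ∎

One fit therefore gives valid p-values for all predictors. In this setting the 95% interval rule selects each null variable with probability at most 0.05. The Bonferroni and Benjamini–Yekutieli (2001) procedures apply directly to the $P_j$.

## 5 Further Results

### 5.1 Length of the Intervals

Coverage would mean little if it came from very wide intervals. Let

$$y=\theta_0x+m+\sigma_0\varepsilon,$$

where $x$ and $\varepsilon$ are independent $N_n(0,I_n)$ vectors, $m\in\mathbb R^n$ is deterministic, and $\sigma_0>0$ is fixed. Give $\theta$ and $\sigma^2$ flat priors, and give $\mu$ an independent proper prior $\Pi_n$. Assume the following for some sequence $\delta_n\to0$, which may tend to zero arbitrarily slowly.

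**(C1)** $\Pi_n(|\mu-m|\le\delta_n\sqrt n)\ge e^{-n\delta_n}$.

**(C2)** There are at most $e^{n\delta_n}$ linear subspaces, each of dimension at most $n\delta_n$, such that $\mu$ lies within $\delta_n\sqrt n$ of their union with prior probability at least $1-e^{-n/\delta_n}$.

These are prior mass and sieve conditions of the kind used by Ghosal et al. (2000).

**Theorem 3.** *In this setting, the total variation distance between the posterior of $\sqrt n(\theta-\theta_0)/\sigma_0$ and $N(Z_n,1)$ tends to zero in probability, where $Z_n=x\cdot\varepsilon/\sqrt n$. Consequently the coverage of $I_\gamma$ tends to $1-\gamma$, and its length is*

$$2\Phi^{-1}(1-\gamma/2)\,\sigma_0\,n^{-1/2}\{1+o_P(1)\}.$$

This is the length of the usual interval when $m$ and $\sigma_0$ are known. Theorem 3 also shows that the constant $1-\gamma$ in Theorem 2 cannot be improved.

**Corollary 2.** *Fix $\alpha\in(0,1]$ and put $q=n+p$. Let $m=W\beta^0$ with $\|W\|_{\rm op}^2\le Cq$, and suppose that*

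$$\frac{\lambda_n}{q^{\alpha/2}\log q}\to\infty,\qquad \lambda_nS(\beta^0)=o(n).$$

*Give the coefficients of $W$ the bridge prior in (2). Let the prior of $\lambda$ be supported on $[\lambda_n,\infty)$ and give mass $e^{-o(n)}$ to $[\lambda_n,2\lambda_n]$. Then (C1) and (C2) hold.*

**Proof:** Both results are proved in Appendix C.

For example, take $\alpha=1/2$ and $s\ge1$ bounded nonzero coefficients. A suitable $\lambda_n$ exists when $s\,q^{1/4}\log q=o(n)$, which allows $p$ far larger than $n$. If these conditions fail, Theorem 2(iii) still guarantees coverage.

### 5.2 The Prior on the Error Variance

The monotonicity in (A3) is necessary for a guarantee as general as Theorem 2.

**Theorem 4.** *Let $g$ be positive and continuous on $(0,\infty)$, with $g(v)\le C(v^k+v^{-k})$ for some $C,k>0$. Suppose that $g$ is not nondecreasing. Then there exist $n$, $\gamma$, $\sigma_0>0$, a symmetric uniform prior on $\theta$, and an independent compactly supported prior on $\mu$ with the following property. For independent $x\sim N_n(0,I_n)$ and $y\sim N_n(0,\sigma_0^2I_n)$, the posterior is almost surely proper and*

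$$\mathbb P(0\in I_\gamma)<1-\gamma .$$

**Proof:** See Appendix D.

This applies to $g(v)=1/v$ and to every inverse gamma prior. The nuisance prior in Theorem 4 is built for the purpose. The next result concerns the bridge prior itself, in the form (1).

**Proposition 1.** *Fix $\alpha\in(0,1]$ and $\gamma\in(0,1)$. Let $p=n+1$, and let all entries of $X$ and $y$ be independent $N(0,1)$. Under (1) with a fixed $\lambda$, the interval for any given coefficient satisfies*

$$\lim_{n\to\infty}\ \liminf_{\lambda\downarrow0}\ \mathbb P(0\notin I_\gamma)=1 .$$

**Proof:** See Appendix E.

For the same data, model (2) keeps this probability at most $\gamma$ for every $\lambda$ and every $n\ge3$. Moran et al. (2019) earlier argued against scaling the coefficient prior by $\sigma$, because it distorts variance estimation.

## 6 Extensions

### 6.1 Extension to Correlated Predictors

Suppose that, given $X_{-j}$ and $y-\theta_0x_j$,

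$$x_j\sim N_n(h+Zc,\ \tau^2I_n).$$

Here the vector $h$ and the matrix $Z$ are known functions of $X_{-j}$, while $c$ and $\tau$ are unknown. Use $x_j-h$ as the regressor for $\theta$, and include $Z$ in the model with a flat prior on its coefficients.

By translation invariance, the posterior of $\theta$ is unchanged if its regressor is replaced by $x=x_j-h-Zc$. This $x$ satisfies (A1), so Theorem 2 applies under (A2) and (A3). This covers an intercept, a few predictors with unknown linear dependence on $x_j$, and Gaussian designs with any known nonsingular covariance. The last case takes one fit per coefficient.

Some adjustment is needed here, because shrinking a confounder biases $\theta$. The reparametrization is in the spirit of Hahn et al. (2018).

### 6.2 Extension to Group Bridge and Other Priors

Under the group bridge prior $\prod_k\exp(-\lambda_k\|\beta_k\|_2^\alpha)$, each coordinate has an even unimodal density given the others. Thus (A2) holds. The same is true of global-local priors with arbitrary hyperpriors not involving $\sigma$. The prior on $\mu$ may also come from a Gaussian process or a tree ensemble in $W$.

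When $\theta_0=0$, (A1) places no condition on the type of response. Part (ii) therefore remains valid if the normal working model is fitted to binary or count data, provided that the posterior is proper.

## 7 Conclusion and Discussion

The SMU representation entered Bayesian bridge regression as a sampling device. Combined with a flat prior on $\sigma^2$, it also yields finite-sample frequentist guarantees for an independent Gaussian predictor. A poor prior on the other coefficients may cost power, but it cannot inflate the false selection probability. When the coefficient of interest is left unpenalized, it cannot reduce coverage below the nominal level either.

The results have limits. A penalized nonzero coefficient can still be missed on the side of zero, which is why Theorem 2(i) is one-sided. The proof uses Gaussianity of $x$. It does not cover a binary treatment, or a penalized column that has been divided by its sample norm. Proposition 1 concerns a fixed $\lambda$ and does not settle the behavior of (1) under a gamma hyperprior. An analogue of Theorem 2 for randomized binary treatments would be particularly useful.

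## Appendix A: Proof of Theorem 1

The proof bounds the angle between two subspaces from both sides. Steps 1 and 2 use the projection and maximum principle views of the Schwarz alternating method (Lions, 1988, 1989). Step 3 uses the Gaussian covariance identity (Helffer and Sjöstrand, 1994; Houdré et al., 1998).

Let $\mathcal H$ be the Gaussian Sobolev space with inner product

$$\langle u,w\rangle=\int(uw+\nabla u\cdot\nabla w)\,d\mathcal N .$$

The space $C_c^\infty$ is dense in $\mathcal H$. If $u\in\mathcal H$, then $u_+\in\mathcal H$ and $\langle u,u_+\rangle=\|u_+\|^2$. Integration by parts gives

$$\langle M_i,w\rangle=\int(M_i-\mathcal LM_i)\,w\,d\mathcal N\ge0\qquad\text{for }0\le w\in\mathcal H. \tag{3}$$

Define the disjoint open sets $A=\{M_1>aM_2\}$ and $B=\{M_1<bM_2\}$. Let $K_A$ be the closed subspace of functions vanishing a.e. on $A$, and let $R_A$ be the orthogonal projection onto $K_A^\perp$. Define $K_B$ and $R_B$ likewise.

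**Step 1: comparison.** Let $M$ be a positive multiple of $M_1$ or $M_2$. We claim that

$$|u|\le M\text{ a.e. on }A\quad\Longrightarrow\quad|R_Au|\le M\text{ a.e. on }\mathbb R^n. \tag{4}$$

Put $h=R_Au$. Since $u-h\in K_A$, we have $h=u$ a.e. on $A$. Thus $w=(h-M)_+$ belongs to $K_A$, and $\langle h,w\rangle=0$. By (3),

$$\|w\|^2=\langle h-M,w\rangle=-\langle M,w\rangle\le0 .$$

Hence $h\le M$. Applying this to $-u$ proves (4). The same statement holds for $B$.

**Step 2: the angle.** The operator $T=R_AR_BR_A$ is self-adjoint and positive semidefinite. Let $u\in C_c^\infty$, so that $|u|\le CM_1$ for some $C$. We have $M_1\le bM_2$ on $B$ and $M_2\le M_1/a$ on $A$. Three uses of (4) give

$$|R_Au|\le CM_1,\qquad |R_BR_Au|\le CbM_2,\qquad |Tu|\le C(b/a)M_1 .$$

By iteration, $|T^ku|\le C(b/a)^kM_1$. Therefore

$$\langle T^ku,u\rangle=\int(T^ku)(u-\mathcal Lu)\,d\mathcal N\le C_u(b/a)^k\qquad\text{for all }k.$$

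The spectral measure of $T$ at $u$ is thus supported in $[0,b/a]$, so

$$\|R_BR_Au\|^2=\langle Tu,u\rangle\le(b/a)\|u\|^2 .$$

By density this holds for all $u\in\mathcal H$. It follows that

$$|\langle u,w\rangle|\le\sqrt{b/a}\,\|u\|\,\|w\|\qquad\text{for }u\in K_A^\perp,\ w\in K_B^\perp. \tag{5}$$

**Step 3: covariances.** Let $G=(1-\mathcal L)^{-1}$, so that $\langle Gf,w\rangle=\int fw\,d\mathcal N$ for $f\in L^2(\mathcal N)$ and $w\in\mathcal H$. For $\chi,\psi\in C_c^\infty$,

$$\sum_{i=1}^n\langle G\partial_i\chi,G\partial_i\psi\rangle=\operatorname{Cov}_{\mathcal N}(\chi,\psi). \tag{6}$$

To verify this, expand $\chi$ and $\psi$ into Hermite components $\chi_k$ and $\psi_k$ of degree $k$. Since $\partial_i\chi_k$ has degree $k-1$, the operator $G$ multiplies it by $1/k$. Also $\int\nabla\chi_k\cdot\nabla\psi_k\,d\mathcal N=k\int\chi_k\psi_k\,d\mathcal N$. Summing over $k\ge1$ gives (6).

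Now take $\chi\in C_c^\infty(A)$ and $\psi\in C_c^\infty(B)$. The function $\partial_i\chi$ vanishes outside $A$, so $G\partial_i\chi\in K_A^\perp$. Likewise $G\partial_i\psi\in K_B^\perp$. By (5), the Cauchy–Schwarz inequality in $i$, and (6),

$$\operatorname{Cov}(\chi,\psi)^2\le(b/a)\operatorname{Var}(\chi)\operatorname{Var}(\psi).$$

Let $\chi\to1_A$ and $\psi\to1_B$ in $L^2(\mathcal N)$. Since $A$ and $B$ are disjoint, we obtain

$$P^2Q^2\le(b/a)\,P(1-P)\,Q(1-Q).$$

This proves the theorem, which is trivial when $PQ=0$. ∎

## Appendix B: Proof of Theorem 2

Condition on $(W,y_0)$, and rescale $x$ and $\theta$ so that $\tau=1$. Then $x\sim\mathcal N$ and the prior is fixed. Suppose that $\theta_0\ge0$.

**Step 1: reduction to a ratio.** Let $\phi_v$ be the $N_n(0,vI_n)$ density, and let $\pi_\omega$ be the density part of $\Pi_\omega$. Define

$$f(z)=\int_0^\infty\phi_v(z)g(v)\,dv,\qquad w_\omega(b)=\pi_\omega(\theta_0+b)\quad(b>0).$$

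Each $w_\omega$ is nonincreasing. The unnormalized posterior mass of $\{\theta>\theta_0\}$ is

$$F(x)=\int\Lambda(d\omega)\int_0^\infty w_\omega(b)\,f(y_0-\mu(\omega)-bx)\,db .$$

Since $|\theta_0-b|\le\theta_0+b$, we have $\pi_\omega(\theta_0-b)\ge w_\omega(b)$. Any atom at zero lies in $\{\theta\le\theta_0\}$. So the unnormalized mass of $\{\theta\le\theta_0\}$ is at least $F(-x)$.

When the posterior is proper, the event $\Pi(\theta\le\theta_0\mid D)\le\gamma/2$ therefore implies

$$0<F(x)<\infty,\qquad F(x)\ge t_\gamma F(-x),\qquad\text{where } t_\gamma=\frac{1-\gamma/2}{\gamma/2}>1. \tag{7}$$

If $F\equiv0$ there is nothing to prove, so assume otherwise.

**Step 2: truncation.** Choose sets $\Omega_k$ of finite $\Lambda$-measure that increase to the whole space. Define $f_k$ and $F_k$ by restricting $\Lambda$ to $\Omega_k$ and replacing $g$ and $w_\omega$ with

$$g_k(v)=\min\{g(v),k\}\,1\{v\ge1/k\},\qquad w_{\omega,k}(b)=\min\{w_\omega(b),k\}\,1\{b\le k\}.$$

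Both monotonicity properties are preserved, and $F_k\uparrow F$ pointwise. Because $n\ge3$, the functions $f_k$ and $F_k$ are smooth and bounded, with bounded derivatives of every order. For large $k$, $F_k$ is positive everywhere.

**Step 3: $F_k$ is a supersolution.** The nondecreasing function $g_k$ is, a.e., a positive mixture of the functions $1\{v\ge s\}$ with $s\ge1/k$. The heat equation gives

$$\Delta\int_s^\infty\phi_v\,dv=2\int_s^\infty\partial_v\phi_v\,dv=-2\phi_s\le0 .$$

Hence $\Delta f_k\le0$. For $g\equiv1$ this is the familiar superharmonicity of $|z|^{2-n}$ used by Stein (1981).

Similarly, $w_{\omega,k}$ is, a.e., a positive mixture of the functions $1\{b\le r\}$ with $r\le k$. This is the SMU representation. So $F_k$ is a positive mixture of functions of the form

$$J(x)=\int_0^rf_k(z-bx)\,db,\qquad z\in\mathbb R^n .$$

For each of these,

$$\Delta J(x)=\int_0^rb^2(\Delta f_k)(z-bx)\,db\le0,$$

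and integration by parts in $b$ gives

$$x\cdot\nabla J(x)=\int_0^rb\,\partial_b\{f_k(z-bx)\}\,db=rf_k(z-rx)-J(x).$$

Thus

$$J-\mathcal LJ=-\Delta J+rf_k(z-rx)\ge0 .$$

Integrating over the mixture gives $\mathcal LF_k\le F_k$. The same holds for $x\mapsto F_k(-x)$.

**Step 4: conclusion.** Fix $1<t<t_\gamma$. Apply Theorem 1 with $M_1(x)=F_k(x)$, $M_2(x)=F_k(-x)$, $a=t$ and $b=1/t$. Symmetry of $\mathcal N$ gives $P=Q$, so $tP\le1-P$. That is,

$$\mathcal N\{F_k(x)>tF_k(-x)\}\le\frac1{1+t}.$$

Every $x$ satisfying (7) belongs to this set for all large $k$. By Fatou's lemma, (7) has probability at most $1/(1+t)$. Letting $t\uparrow t_\gamma$ gives the bound $\gamma/2$.

Averaging over $(W,y_0)$ proves the first half of (i). Replacing $(x,\theta)$ with $(-x,-\theta)$ proves the second half. Adding the two bounds proves (ii).

The sign of $\theta_0$ was used only in Step 1: to make $w_\omega$ nonincreasing, to get $\pi_\omega(\theta_0-b)\ge w_\omega(b)$, and to locate the atom. A flat prior has no atom and satisfies the other two properties for every $\theta_0$. This proves (iii). ∎

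## Appendix C: Proofs of Theorem 3 and Corollary 2

**Proof of Theorem 3.** Enlarge $\delta_n$ so that $\delta_n\ge n^{-1/4}$, and adjoin $m$ to each subspace in (C2). After translating and rescaling, and changing $\delta_n$ by a constant factor, we may take $\theta_0=0$, $m=0$ and $\sigma_0=1$.

Let $\mathcal F$ be the $\delta_n\sqrt n$-neighborhood of the union of the subspaces. It contains the ball in (C1). Put

$$z_\theta=\varepsilon-\theta x,\qquad s=1+\theta^2,\qquad f(z)=\int_{\mathcal F}|z-\mu|^{2-n}\,\Pi_n(d\mu).$$

The posterior of $(\theta,\mu)$ is proportional to $|z_\theta-\mu|^{2-n}\,d\theta\,\Pi_n(d\mu)$. We first restrict it to $|\theta|\le2$ and $\mu\in\mathcal F$.

*The score.* By Gaussian concentration and a union bound, the following hold on an event $E_n$ of probability tending to one:

- The projections of $x$ and $\varepsilon$ onto every subspace have norm at most $C\sqrt{n\delta_n}$.
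- The Gram matrix of $(x,\varepsilon)/\sqrt n$ is within $\delta_n$ of $I_2$.

On $E_n$, uniformly in $|\theta|\le2$ and $\mu\in\mathcal F$, we have $|z_\theta\cdot\mu|=o(n+|\mu|^2)$. Hence

$$|z_\theta-\mu|^2=(ns+|\mu|^2)\{1+o(1)\}.$$

By (C1),

$$f(z_\theta)\ge(ns)^{1-n/2}e^{-o(n)}. \tag{8}$$

For each fixed $\eta>0$, the region $|\mu|>\eta\sqrt n$ contributes at most $(ns)^{1-n/2}e^{-c(\eta)n}$ to $f(z_\theta)$, with $c(\eta)>0$.

The vector $\nabla\log f(z_\theta)$ is the average of $-(n-2)(z_\theta-\mu)/|z_\theta-\mu|^2$ under the weights defining $f(z_\theta)$. The vectors being averaged have norm $O(\sqrt n)$, and the weights concentrate on $|\mu|=o(\sqrt n)$. So there is a deterministic $\eta_n\to0$ such that, on $E_n$ and for all $|\theta|\le2$,

$$\nabla\log f(z_\theta)=-z_\theta/s+e_\theta,\qquad |e_\theta|\le\eta_n\sqrt n .$$

For fixed $\theta$, the vector $e_\theta$ is a function of $z_\theta$ alone. Redefine it as zero wherever it is undefined or exceeds this bound. This changes nothing on $E_n$.

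*Local expansion.* Write $x=-\theta z_\theta/s+\xi_\theta$, where $\xi_\theta=(x+\theta\varepsilon)/s$. The vector $\xi_\theta$ is $N_n(0,I_n/s)$ and independent of $z_\theta$. Put $t=\sqrt n\,\theta$ and $\rho(t)=-\xi_\theta\cdot e_\theta/\sqrt n$. Then $\mathbb E|\rho(t)|\le\eta_n$, and on $E_n$,

$$\frac d{dt}\log f(z_{t/\sqrt n})=\frac{Z_n-t}{1+t^2/n}+o(1)|t|+\rho(t).$$

Moreover,

$$\Big|\int_0^t\rho(u)\,du\Big|\le(1+t^2)\int_{-2\sqrt n}^{2\sqrt n}\frac{|\rho(u)|}{1+u^2}\,du,$$

and the last integral has mean at most $\pi\eta_n$. Therefore, uniformly in $|t|\le2\sqrt n$,

$$\log\frac{f(z_{t/\sqrt n})}{f(z_0)}=\int_0^t\frac{Z_n-u}{1+u^2/n}\,du+o_P(1)(1+t^2).$$

The integral equals $tZ_n-t^2/2+o_P(1)$ uniformly on bounded sets. It is at most $|tZ_n|-t^2/10$ on the whole range. This proves total variation convergence of the restricted posterior.

*The discarded mass.* Using (8) for $|\theta|\le n^{-1/2}$, the restricted unnormalized mass is at least $n^{1-n/2}e^{-o(n)}$ on $E_n$. By Anderson's (1955) inequality, for every $\mu$ and $\theta$,

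$$\mathbb E|z_\theta-\mu|^{2-n}\le\mathbb E|z_\theta|^{2-n}=\frac{(2s)^{1-n/2}}{\Gamma(n/2)}=(ns/e)^{1-n/2}e^{o(n)} .$$

For $|\theta|>2$ we have $s>5>e$, so this region has expected mass at most $n^{1-n/2}e^{-cn}$. The region $\{|\theta|\le2,\ \mu\notin\mathcal F\}$ has expected mass at most $n^{1-n/2}e^{n-n/\delta_n}$ for large $n$. Both are negligible by Markov's inequality.

Finally, $Z_n$ converges in law to $N(0,1)$, which gives the statements on coverage and length. ∎

**Proof of Corollary 2.** Here $\beta$ denotes the coefficients of $W$.

For $\lambda\ge\lambda_n$, the prior satisfies

$$\mathbb E(|W\beta|^2\mid\lambda)=C_\alpha\lambda^{-2/\alpha}\|W\|_F^2\le C'\lambda_n^{-2/\alpha}nq=o(n).$$

So $|W\beta|\le\delta_n\sqrt n$ with conditional probability at least $1/2$, if $\delta_n\to0$ slowly enough. Since $S(\beta^0+\beta)\le S(\beta^0)+S(\beta)$, translating this event by $\beta^0$ multiplies its probability by at least $e^{-\lambda S(\beta^0)}$. Integrating over $[\lambda_n,2\lambda_n]$ proves (C1).

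For (C2), define

$$A_n=\Big(\frac{\lambda_n}{q^{\alpha/2}\log q}\Big)^{1/2},\qquad T^\alpha=\frac{A_n\log q}{\lambda_n},\qquad k=\Big\lfloor\frac n{\sqrt{A_n}\log q}\Big\rfloor .$$

Then $A_n\to\infty$ and $T^2q\to0$. Condition on any $\lambda\ge\lambda_n$. Since $\lambda|\beta_i|^\alpha\sim\text{Gamma}(1/\alpha,1)$, each $|\beta_i|$ exceeds $T$ with probability at most $2^{1/\alpha}q^{-A_n/2}$. For large $n$, more than $k$ of them do so with probability at most

$$(2^{1/\alpha}q^{1-A_n/2})^{k+1}\le e^{-n\sqrt{A_n}/4}.$$

Let $\beta'$ have coordinates $\beta_i1\{|\beta_i|\le T\}$. They are independent, centered and bounded by $T$. Hoeffding's inequality and a $1/2$-net of the unit sphere give

$$\Pi(|W\beta'|>\delta\sqrt n\mid\lambda)\le5^n\exp\Big(-\frac{\delta^2n}{8T^2\|W\|_{\rm op}^2}\Big),$$

where $T^2\|W\|_{\rm op}^2\to0$.

Take the subspaces spanned by at most $k$ columns of $W$. There are at most $q^k=e^{o(n)}$ of them, each of dimension $o(n)$. The two bounds give (C2) when $\delta_n\to0$ slowly enough. ∎

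## Appendix D: Proof of Theorem 4

After a change of units, there is $b\in(0,1)$ with

$$\rho=g(1)/g(1-b^2)<1 .$$

Fix $r\in(b,1)$ and give $\theta$ the uniform prior on $[-r,r]$. Put $d=n-1$. Let $\mu=-(a,\sqrt d\,\zeta)$, where $\zeta$ is uniform on the unit sphere of $\mathbb R^d$ and $a>0$ will be chosen below.

Write $x=(Z,x')$, coupled across $d$ so that $|x'|/\sqrt d\to1$ almost surely. We first take $y=0$. Let $\varphi$ be the standard normal density and $\bar\Phi=1-\Phi$.

**Step 1: the limiting posterior.** Put

$$e=\theta x'/\sqrt d,\qquad R=|\zeta-e|^2,\qquad h_\theta(v)=g(v)v^{-1/2}\varphi\{(a-\theta Z)/\sqrt v\}.$$

A change of variable in $\sigma^2$ shows that the posterior density of $\theta$ is proportional to

$$\mathbb E\big[R^{1-d/2}\,h_\theta(dR/V)\big],$$

where the expectation is over $\zeta$ and an independent $V\sim\chi^2_{d-2}$.

For large $d$, $|e|$ is bounded away from 1 uniformly in $\theta$. Newton's shell theorem then gives $\mathbb ER^{1-d/2}=1$, so $R^{1-d/2}$ is a probability density for $\zeta$. Under this density, for $\theta\neq0$, the variable $c=\zeta\cdot e/|e|$ has density proportional to

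$$(1-c^2)^{-1/2}\Big\{1-\frac{(c-|e|)^2}R\Big\}^{(d-2)/2},\qquad R=1-c^2+(c-|e|)^2 .$$

Thus $c\to|\theta|$ and $R\to1-\theta^2$ in probability. Also $V/d\to1$, and $R$ stays in a compact subset of $(0,\infty)$. The growth bound on $g$ gives uniform integrability. The posterior density therefore converges boundedly to one proportional to $h_\theta(1-\theta^2)$.

We have the identity

$$(a-\theta Z)^2-(Z-a\theta)^2=(a^2-Z^2)(1-\theta^2).$$

So the limit is also proportional to

$$\ell(\theta)=\frac{g(1-\theta^2)}{\sqrt{1-\theta^2}}\ \varphi\Big(\frac{Z-a\theta}{\sqrt{1-\theta^2}}\Big),\qquad|\theta|\le r .$$

**Step 2: undercoverage.** Take $a=z/b$ and let $z\to\infty$. Uniformly for $Z\in[z,z+1]$,

$$\int_0^r\ell\sim\frac{g(1-b^2)}a,\qquad \int_{-r}^0\ell\le\{1+o(1)\}\frac{g(1)\bar\Phi(z)}a .$$

The first relation holds because the integrand has a peak of width $O(1/a)$ at $Z/a\to b$. For the second, bound the normal factor by $\varphi(Z+a|\theta|)$, whose mass concentrates at $\theta=0$.

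Choose $\rho'\in(\rho,1)$, and fix $z$ so large that both of the following hold:

- For every $Z\in[z,z+1]$, the limiting posterior probability of $\{\theta\le0\}$ is less than $\rho'\bar\Phi(z)$.
- $\mathbb P(z\le Z\le z+1)>\rho'\bar\Phi(z)$.

Set $\gamma=2\rho'\bar\Phi(z)$. By Fatou's lemma, for all large $n$,

$$\mathbb P\{\Pi(\theta\le0\mid D)<\gamma/2\}>\gamma/2 .$$

The symmetry $x\mapsto-x$ gives the same bound for the other tail. The two events are disjoint, and each excludes zero from $I_\gamma$.

**Step 3: adding noise.** Fix such an $n$, with $n>2k+2$. The set of values of $\theta x+\mu$ is compact and has Lebesgue measure zero. It almost surely avoids the origin. So the posterior is proper for almost every $y$, and its tail probabilities are continuous in $y$ at $0$. By Fatou's lemma again, the strict inequalities of Step 2 persist for $y\sim N_n(0,\sigma_0^2I_n)$ when $\sigma_0$ is small. ∎

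## Appendix E: Proof of Proposition 1

Let $X^+$ be the Moore–Penrose inverse of $X$. Put $\beta^*=X^+y$ and $u=\beta^*/|\beta^*|$. Let $w$ be a unit vector spanning $\ker X$, with a random sign. By rotation invariance of the rows of $X$, the pair $(u,w)$ is a uniformly distributed orthonormal pair in $\mathbb R^p$.

Put $\eta=\lambda^{1/\alpha}$, and change variables by

$$\sigma=\eta s,\qquad \beta=|\beta^*|(u+tw)+\sigma X^+e,$$

with $s>0$, $t\in\mathbb R$ and $e\in\mathbb R^n$. The posterior density of $(t,s,e)$ is proportional to

$$s^{-p-1}\exp\Big\{-\frac{|e|^2}2-S\Big(\frac{|\beta^*|(u+tw)}s+\eta X^+e\Big)\Big\}.$$

Since $\alpha\le1$, dropping the term $\eta X^+e$ changes the exponent by at most $\eta^\alpha S(X^+e)$. Dominated convergence therefore applies as $\lambda\downarrow0$. After integrating out $s$ and $e$, the posterior of $\beta$ converges weakly to the law of $|\beta^*|(u+tw)$, where $t$ has density proportional to

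$$S(u+tw)^{-p/\alpha}.$$

This density is integrable because $p\ge2$.

Now let $n\to\infty$. We can realize $\sqrt p\,(u,w)$ as a $p\times2$ standard Gaussian matrix multiplied by $I_2+o_P(1)$. The uniform law of large numbers then gives

$$\sup_{c_1^2+c_2^2=1}\Big|p^{-1}S\big(\sqrt p\,(c_1u+c_2w)\big)-\mathbb E|N(0,1)|^\alpha\Big|\to0$$

in probability. So the density of $t$ is proportional to $(1+t^2)^{-p/2}e^{o_P(p)}$, uniformly in $t$, and it concentrates at zero.

The ratio $u_j/w_j$ is standard Cauchy for every $p$. Hence the limiting posterior probability that $\beta_j$ has the sign of $u_j$ tends to one in probability. By Fatou's lemma in $\lambda$, the interval excludes zero with probability tending to one in the stated iterated limit. ∎
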